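# Asymptotics of the optimal value in smooth convex programming under semialgebraic cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Yen [*Appl. Anal.* 2015;94:108–128] showed that, under convexity, the subdifferential of the optimal value function can be computed with no regularity hypothesis on the solution map. This paper treats all orders, fractional ones included. We consider finite-dimensional convex programs with $C^\infty$ data, a semialgebraic constraint cone and a nonempty bounded solution set, under Robinson's regularity condition. Along a smooth curve of parameters, the optimal value either has a complete Puiseux asymptotic expansion, or is a finite Puiseux sum followed by one term $\pm t^{\beta+o(1)}$ with rational $\beta$. We determine exactly which series, sums and exponents occur. If the solution is unique, the directional derivatives of any fixed order are determined by a finite jet of the data and depend semialgebraically on the direction. If the data are jointly convex, the optimal value function is twice epi-differentiable. Neither analyticity nor a growth condition is assumed. The main tool is a curve selection lemma for $C^\infty$ convex inequalities.

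**Keywords:** parametric convex programming; conic constraints; optimal value function; Puiseux expansion; curve selection; twice epi-differentiability

**AMS Subject Classifications:** 90C31; 90C25; 49J53; 14P10

## 1. Introduction

The optimal value of a program with smooth data is seldom a smooth function of the parameter. The theory of differential stability asks what can replace its Taylor expansion, and how the replacement can be computed from the data.

At first order, convexity settles the question. Gol'shtein [8] computed the directional derivative for programs that are convex in the decision variable. An and Yen [1] computed the subdifferential for jointly convex programs, without the Lipschitzian selections and the inner semicontinuity of the solution map used by Mordukhovich et al. [12].

Beyond first order there are two established methods. One assumes second-order sufficient conditions or quadratic growth, which make the solutions stable [4,5]. The other assumes algebraic or analytic data and produces Puiseux series [2,7]. A $C^\infty$ convex program may be outside the reach of both. Its solution set can be any compact convex set, and its perturbed solutions can converge more slowly than every power of the perturbation.

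We show that convexity can replace both kinds of assumptions. Consider a finite-dimensional $C^\infty$ convex program whose constraint cone is semialgebraic. Convex nonlinear semidefinite programs are examples. Suppose that its solution set is nonempty and bounded and that Robinson's condition holds. Then the optimal value $v(t)$ along a smooth curve of parameters has one of the three forms
$$
v(t)\sim\sum_i c_it^{i/q},\qquad v(t)=p(t)-t^\beta\theta(t),\qquad v(t)=p(t)+t^\beta\theta(t).
$$
Here $p$ is a finite linear combination of rational powers of $t$, the exponent $\beta$ is rational, and $\theta(t)=t^{o(1)}$ tends to $0$ in the second form and to $+\infty$ in the third. The only further restriction on the series, on $p$ and on $\beta$ is the estimate $v(t)=v(0)+O(t)$.

The proof rests on a fact about dimension. On the sphere of radius $t^a$, the slope of a smooth convex function at its constrained minimizer has an order of magnitude that depends on $a$. Changes of this order produce mutually orthogonal directions, so there are only finitely many of them. This allows one Taylor polynomial to control the problem far outside the region where it approximates the data well.

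Section 2 collects preliminaries, and Section 3 describes the motivating results. The curve selection lemma is proved in Section 4. Section 5 contains the classification and its consequences for finite determinacy and twice epi-differentiability. Section 6 gives comparisons and counterexamples.

## 2. Preliminaries

All spaces are Euclidean unless stated otherwise, and asymptotic statements in $t$ refer to $t\downarrow0$. For a nonnegative quantity $s$, we write $s=t^{\beta+o(1)}$ if $\log s/\log t\to\beta$. The value $\beta=+\infty$ is allowed, and $\log 0/\log t:=+\infty$.

### 2.1. Puiseux series

A *Puiseux polynomial* is a finite sum $\sum c_it^{a_i}$ with real $c_i$ and rational $a_i$. An *arc* is a vector of Puiseux polynomials with nonnegative exponents. A *Puiseux series* is a formal series $\sum_{i\ge i_0}c_it^{i/q}$ with a fixed integer $q\ge1$. It is an *asymptotic expansion* of $v$ if $v(t)-\sum_{i\le I}c_it^{i/q}=o(t^{I/q})$ for every $I$.

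The Puiseux series in a variable $\tau$ form a real closed field $\mathcal R$. Every series in $\mathbb R[[\xi_1,\dots,\xi_s]]$ defines a function $[-\tau,\tau]^s\to\mathcal R$ by substitution.

**Theorem 2.1** (Lipshitz and Robinson [10]). *The ordered field $\mathcal R$, expanded by all these functions, is o-minimal. In particular, every nonempty bounded definable subset of $\mathcal R$ has a supremum in $\mathcal R$.*

We need this theorem only to bound the denominators in an infinite expansion.

### 2.2. Semialgebraic functions

We use the Tarski–Seidenberg principle and the existence of semialgebraic selections. We also use that a semialgebraic function satisfies a nontrivial polynomial equation, and that a semialgebraic function of $t>0$ has a Puiseux expansion at $0$. See [3] for these facts.

For $\delta,\varepsilon\in(0,1)$, put
$$
\Omega(\delta,\varepsilon)=\{(t,\rho)\mid t>0,\ t^\delta\le\rho\le\varepsilon\},\qquad \Omega_\varepsilon=\Omega(\varepsilon,\varepsilon).
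$$
Write $w\approx w'$ if $\sup_{\Omega_\varepsilon}|w/w'-1|\to0$ as $\varepsilon\downarrow0$. Part (ii) of the next lemma is an elementary case of the preparation theorem of Parusiński [13].

**Lemma 2.1.**

(i) *For a semialgebraic set $S\subset\mathbb R^s\times\mathbb R^2$ there is $\delta\in(0,1)$ such that, for each $u\in\mathbb R^s$, some set $\Omega(\delta,\varepsilon)$ is contained in or disjoint from the fibre $S_u$.*

(ii) *A semialgebraic function $w:(0,1]^2\to\mathbb R$ either vanishes on some $\Omega_\varepsilon$, or satisfies $w\approx ct^b\rho^\kappa$ with $c\ne0$ and $b,\kappa\in\mathbb Q$.*

*Proof.* (i) Describe $S$ by the signs of finitely many polynomials of degree at most $D\ge1$, and put $\delta=1/(D+1)$. Fix $u$. In each resulting nonzero polynomial in $(t,\rho)$, take the monomial $t^b\rho^\kappa$ with $(b,\kappa)$ lexicographically least. On $\Omega(\delta,\varepsilon)$ we have $t\le\rho^{D+1}$, so every other monomial is at most $\rho\, t^b\rho^\kappa$. Hence all the signs are constant there when $\varepsilon$ is small.

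(ii) By (i), every semialgebraic set contains or misses some $\Omega_\varepsilon$. So every semialgebraic function has eventually constant sign, and a limit in $[-\infty,+\infty]$, along the filter generated by these sets. Suppose that $w$ is eventually nonzero, and take a nontrivial polynomial relation $\sum_i a_i(t,\rho)w^i=0$. No term can dominate all the others, so the ratio of two nonzero terms has a finite nonzero limit. By the proof of (i), every nonzero $a_i$ is equivalent under $\approx$ to a multiple of a monomial. The assertion follows by taking a root. $\square$

### 2.3. Optimal value function

Let $X=\mathbb R^l$ and $Y=\mathbb R^n$. Given $\varphi:X\times Y\to\mathbb R$, $g:X\times Y\to\mathbb R^m$ and a cone $K\subset\mathbb R^m$, put
$$
\mu(x)=\inf\{\varphi(x,y)\mid g(x,y)\in-K\}. \tag{2.1}
$$
Denote the solution set by $M(x)$, and let $K^*=\{\lambda\mid\langle\lambda,z\rangle\ge0\ \ \forall z\in K\}$. Our assumptions at a parameter $\bar x$ are the following.

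- **(A1)** The maps $\varphi$ and $g$ are $C^\infty$, and $K$ is a closed convex semialgebraic cone.
- **(A2)** For all $x\in X$ and $\lambda\in K^*$, the functions $\varphi(x,\cdot)$ and $\langle\lambda,g(x,\cdot)\rangle$ are convex.
- **(A3)** The set $M(\bar x)$ is nonempty and bounded.

They allow convex inequalities, equations affine in $y$, and second-order cone and semidefinite constraints. The problem is *jointly convex* if the functions in (A2) are convex in $(x,y)$. *Robinson's condition* holds at $x$ if
$$
0\in\operatorname{int}\big(g(x,Y)+K\big).
$$
For $K=\mathbb R^m_+$ this is Slater's condition.

## 3. Motivational results

For smooth data, the formula of An and Yen reads as follows.

**Theorem 3.1** (See [1, Theorem 5.1]). *Let (2.1) be jointly convex, with smooth data and $K=\mathbb R^m_+$. Suppose that all components of $g$ are negative at some point $(x^0,y^0)$. Put $\mathcal L=\varphi+\langle\lambda,g\rangle$. Then, for every $\bar y\in M(\bar x)$,*
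$$
\partial\mu(\bar x)=\{\nabla_x\mathcal L(\bar x,\bar y,\lambda)\mid\lambda\ge0,\ \nabla_y\mathcal L(\bar x,\bar y,\lambda)=0,\ \langle\lambda,g(\bar x,\bar y)\rangle=0\}.
$$

Thus the derivatives of the data at a solution determine the first-order behaviour of $\mu$, however badly the solutions move. We want the same conclusion at every order.

If the perturbed problems have solutions within distance $t^\eta$ of $\bar y$, for a fixed $\eta>0$, then Taylor polynomials approximate the data at those solutions to any prescribed power of $t$. Semialgebraic geometry can then be applied. In general no such $\eta$ exists.

*Example 3.1.* Define $\omega$ by $\omega''(y)=e^{-1/y^2}$ and $\omega(0)=\omega'(0)=0$. This function is $C^\infty$, convex and positive off $0$, and all its derivatives vanish at $0$. The minimizer $y_t$ of $\omega(y)-ty$ tends to $0$, but $y_t=t^{o(1)}$. Every Taylor polynomial of the objective of degree at least two equals $-ty$, which is unbounded below.

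## 4. Curve selection under convexity

Let $F:X\times Y\to Z$ be a $C^\infty$ map into a Euclidean space, and let $C\subset Z$ be a nonempty compact convex semialgebraic set. Put
$$
L(x,y,\lambda)=\langle\lambda,F(x,y)\rangle,\qquad\Phi(x,y)=\max_{\lambda\in C}L(x,y,\lambda).
$$
Throughout this section, *$L(x,\cdot,\lambda)$ is assumed convex for all $x\in X$ and $\lambda\in C$.* Define
$$
V(x,r)=\min_{|y|\le r}\Phi(x,y),\qquad
W(x,r,\rho)=\max_{|z|\le r,\ \lambda\in C}\big\{L(x,z,\lambda)-\rho|\nabla_yL(x,z,\lambda)|\big\}.
$$
The function $W$ is nondecreasing in $r$ and nonincreasing in $\rho$. By convexity,
$$
\Phi(x,y)\ge W(x,r,\rho)\quad\text{whenever }|y|+r\le\rho. \tag{4.1}
$$

Let $F^k$ be the Taylor polynomial of $F$ of degree $k$ at the origin. Replacing $F$ by $F^k$ in the definitions gives semialgebraic functions $\Phi^k,V^k,W^k$. No convexity of $F^k$ will be needed. By Taylor's theorem,
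$$
|\Phi-\Phi^k|+|V-V^k|+|W-W^k|\le c_kr^k\qquad(|x|,|y|\le r\le1,\ \ 0\le\rho\le1). \tag{4.2}
$$

The next lemma is the main step.

**Lemma 4.1.** *Let $t_j\to0$ with $t_j>0$. Let $f_j$ be $C^\infty$ convex functions on $\mathbb R^n$ whose derivatives of each positive order are bounded on the unit ball, uniformly in $j$. For $0<r\le1$, choose a minimizer $z_j(r)$ of $f_j$ on $\{|y|\le r\}$, and put*
$$
m_j(r)=f_j(z_j(r)),\qquad s_j(r)=|\nabla f_j(z_j(r))|.
$$
*After passing to a subsequence, there are $\beta\in[0,+\infty]$ and $\eta>0$ such that*
$$
s_j(t_j^a)=t_j^{\beta+o(1)}\quad\text{for every rational }a\in(0,\eta].
$$

*Proof.* If $s_j(r)>0$, then $|z_j(r)|=r$ and $\nabla f_j(z_j(r))=-s_j(r)z_j(r)/r$. In all cases, convexity gives $f_j(y)\ge m_j(r)+s_j(r)(r-|y|)$. Hence
$$
s_j(r')(r'-r)\le m_j(r)-m_j(r')\le s_j(r)(r'-r)\qquad(r<r'). \tag{4.3}
$$
In particular, $s_j$ is nonincreasing. By a diagonal argument, we may assume that the limits
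$$
\nu(a)=\lim_j\frac{\log s_j(t_j^a)}{\log t_j}\in[0,+\infty],\qquad e(a)=\lim_j t_j^{-a}z_j(t_j^a)
$$
exist for all rational $a>0$. The function $\nu$ is nonincreasing, and $|e(a)|=1$ when $\nu(a)<\infty$.

*Claim. If $a>b>c>0$ are rational and $\nu(a)<\nu(b)\le\nu(c)<\infty$, then $\langle e(a),e(c)\rangle=0$.*

We omit the index $j$. Put $r=t^a$, $r'=t^b$, $R=t^c$, and
$$
h(\xi)=f\big(z(r)+\xi(z(R)-z(r))\big)-m(r),\qquad0\le\xi\le1.
$$
The segment lies in the ball of radius $R$ and $f$ is convex, so $m(R)-m(r)\le h\le0$. We have $r'=o(R)$ and $s(r')=o(s(r))$. Therefore (4.3) gives
$$
\max|h|\le s(r)r'+s(r')R=o(s(r)R).
$$

Fix an integer $k$ with $kc>\nu(a)$. On $[0,1]$, the Taylor polynomial $P$ of $h$ of degree $k$ at $0$ differs from $h$ by $O(R^{k+1})=o(s(r)R)$. All norms on the polynomials of degree at most $k$ are equivalent, so
$$
h'(0)=P'(0)=o(s(r)R).
$$
On the other hand,
$$
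h'(0)=-s(r)\big\langle z(r)/r,\ z(R)-z(r)\big\rangle=-s(r)R\,\big(\langle e(a),e(c)\rangle+o(1)\big).
$$
This proves the claim.

If $\nu$ took infinitely many values, we could choose $a_1>\dots>a_{2n+1}$ with $\nu(a_1)<\dots<\nu(a_{2n+1})<\infty$. By the claim, $e(a_1),e(a_3),\dots,e(a_{2n+1})$ would be $n+1$ orthonormal vectors in $\mathbb R^n$. So $\nu$ takes finitely many values. Being monotone, it is constant near $0$. $\square$

We can now estimate the minimum over a ball of radius $t^{o(1)}$ by using the data only on a ball of radius $t^{1/q}$.

**Proposition 4.1.** *Let $x_j\to0$, and let $t_j,r_j>0$ tend to $0$ with $r_j=t_j^{o(1)}$. Put $v_j=V(x_j,r_j)$. After passing to a subsequence, there are $\beta\in[0,+\infty]$ and an integer $q\ge2$ with the following properties.*

(i) *For fixed $\rho\in(0,1]$ and real $\gamma<\beta$, and all large $j$,*
$$
v_j-t_j^\gamma\le W(x_j,t_j^{1/q},\rho)\le v_j.
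$$

(ii) *If $\beta<\infty$, then for fixed $\delta>0$ and $\gamma'>\beta$, and all large $j$,*
$$
W(x_j,t_j^{1/q},t_j^\delta)\ge v_j+t_j^{\gamma'}.
$$

*Proof.* The minimax theorem gives $\lambda_j\in C$ such that $f_j=L(x_j,\cdot,\lambda_j)$ has minimum $v_j$ on the ball of radius $r_j$. Apply Lemma 4.1 to these functions. Choose $q\ge2$ with $1/q\le\eta$, and put $z_j=z_j(t_j^{1/q})$. Then
$$
W(x_j,t_j^{1/q},\rho)\ge f_j(z_j)-\rho|\nabla f_j(z_j)|,\qquad|\nabla f_j(z_j)|=t_j^{\beta+o(1)}. \tag{4.4}
$$
For each $a>0$ we have $t_j^a\le r_j$ eventually. In particular $f_j(z_j)\ge v_j$, which gives the lower bound in (i). The upper bound follows from (4.1).

For (ii), take a rational $a$ with $0<a<\min\{1/q,\delta,\gamma'-\beta\}$. By (4.3),
$$
f_j(z_j)-v_j\ge m_j(t_j^{1/q})-m_j(t_j^a)\ge s_j(t_j^a)\,(t_j^a-t_j^{1/q})=t_j^{\beta+a+o(1)}.
$$
This dominates both $t_j^\delta|\nabla f_j(z_j)|$ and $t_j^{\gamma'}$. Now use (4.4). $\square$

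**Theorem 4.1.** *Let $E\subset\mathbb Q$ be finite and let $N\ge1$ be an integer. There is an integer $q\ge2$ such that, for every $d\in X$ and every Puiseux polynomial $p$ with exponents in $E$, at least one of the following holds:*

(P) *$V(td,t^{1/q})\le p(t)$ for all small $t>0$;*

(D) *there is $\rho\in(0,1)$ such that $W(td,t^{1/q},\rho)\ge p(t)-t^N$ for all small $t>0$.*

*Proof.* Identify $p$ with its vector of coefficients, and write $u=(d,p)$. For each $q\ge2$, the set
$$
S^q=\big\{(u,t,\rho)\ \big|\ t,\rho\in(0,1),\ \ W^{q(N+1)}(td,t^{1/q},\rho)\ge p(t)-t^N/2\big\}
$$
is semialgebraic. Let $\delta_q$ be the number given for it by Lemma 2.1(i).

Suppose that for every $j\ge2$ there is $u_j=(d_j,p_j)$ for which both (P) and (D) fail with $q=j$. Since $W$ is nondecreasing in $r$, (D) fails for $u_j$ with every $q\le j$. By (4.2), the fibre of $S^q$ over $u_j$ then contains no set $\Omega(\delta_q,\varepsilon)$. It is therefore disjoint from one of them, say $\Omega(\delta_q,\varepsilon_{q,j})$.

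Since (P) fails, there are arbitrarily small $t_j>0$ with
$$
v_j:=V(t_jd_j,t_j^{1/j})>p_j(t_j).
$$
Choose $t_j$ so small that $t_j^{1/j}\le1/j$, that $|t_jd_j|\le t_j^{1/2}$, and that $t_j^{\delta_q}\le\varepsilon_{q,j}$ for $2\le q\le j$. Then
$$
(u_j,t_j,t_j^{\delta_q})\notin S^q\qquad(2\le q\le j). \tag{4.5}
$$

Apply Proposition 4.1 with $x_j=t_jd_j$ and $r_j=t_j^{1/j}$. It yields a fixed $q$ such that, for large $j$ in a subsequence,
$$
W(x_j,t_j^{1/q},t_j^{\delta_q})\ge v_j-t_j^{N+1}.
$$
Indeed, this follows from (ii) if $\beta<\infty$, and from (i) and monotonicity in $\rho$ if $\beta=\infty$. By (4.2), replacing $W$ by $W^{q(N+1)}$ costs $O(t_j^{N+1})$. This contradicts (4.5). $\square$

**Theorem 4.2** (Curve selection). *Let $d\in X$, let $p$ be a Puiseux polynomial, and let $N\ge1$ be an integer. Suppose that*
$$
\Phi(t_jd,y_j)<p(t_j)-t_j^N
$$
*for some sequences $t_j\downarrow0$ and $y_j\to0$. Then there is an arc $y(\cdot)$ with $y(0)=0$ such that*
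$$
\Phi(td,y(t))<p(t)+t^N\quad\text{for all small }t>0.
$$

*Proof.* By (4.1), the hypothesis excludes (D), so (P) holds for some $q\ge2$. Put $k=q(N+1)$. Select, semialgebraically in $t$, a minimizer $z(t)$ of $\Phi^k(td,\cdot)$ on the ball of radius $t^{1/q}$. By (4.2),
$$
\Phi(td,z(t))\le p(t)+O(t^{N+1}).
$$
Since $\Phi$ is locally Lipschitz, it suffices to truncate the Puiseux expansion of $z(t)$ at order $N+1$. $\square$

## 5. Convex programming problem under conic constraints

We return to (2.1). Let $x(\cdot):\mathbb R\to X$ be a $C^\infty$ curve with $x(0)=\bar x$, and put $v(t)=\mu(x(t))$. We use two regularity conditions.

- **(a)** Robinson's condition holds at $\bar x$.
- **(b)** The problem is jointly convex, Robinson's condition holds at some $x^0$, and $x(t)=\bar x+t(x^0-\bar x)$.

Like the hypothesis of Theorem 3.1, condition (b) allows $\bar x$ to lie on the boundary of $\operatorname{dom}\mu$. A standard exact penalty argument connects the problem with Section 4.

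**Lemma 5.1.** *Assume (A1)–(A3), and (a) or (b). For small $t>0$ there are $y_t\in M(x(t))$ with $\operatorname{dist}(y_t,M(\bar x))\to0$, and*
$$
v(t)\le\varphi(x(t),y)+t^{-2}\operatorname{dist}(g(x(t),y),-K)\qquad\forall y\in Y. \tag{5.1}
$$
*Under (a), moreover, $v(t)=v(0)+O(t)$.*

*Proof.* Fix $\bar y\in M(\bar x)$. Put $x'=\bar x$ under (a) and $x'=x^0$ under (b). Robinson's condition gives a point $y^0$ feasible at $x'$. For each unit vector $\lambda\in K^*$ it also gives a point $y$ with $\langle\lambda,g(x',y)\rangle<0$. By compactness, finitely many such points suffice. Take a closed ball $B$ whose interior contains these points, $y^0$ and $M(\bar x)$. There is $c>0$ such that, for small $t>0$,
$$
\min_{y\in B}\langle\lambda,g(x(t),y)\rangle\le-ct|\lambda|\qquad\forall\lambda\in K^*. \tag{5.2}
$$
Under (b), this follows by taking convex combinations with $(\bar x,\bar y)$. Under (a), continuity gives the stronger bound $-c|\lambda|$.

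Let $(y_t,\lambda_t)$ be a saddle point of
$$
\mathcal L_t(y,\lambda)=\varphi(x(t),y)+\langle\lambda,g(x(t),y)\rangle
$$
on $B\times\{\lambda\in K^*\mid|\lambda|\le t^{-2}\}$. The saddle value is at least $\min_B\varphi(x(t),\cdot)$. So (5.2) gives $|\lambda_t|=O(1/t)$, and $|\lambda_t|=O(1)$ under (a). The norm constraint on $\lambda_t$ is thus inactive. It follows that $y_t$ is feasible and $\langle\lambda_t,g(x(t),y_t)\rangle=0$.

Next, $\varphi(x(t),y_t)\le v(0)+O(t)$. To see this, compare $y_t$ in $\mathcal L_t(\cdot,\lambda_t)$ with $\bar y$ under (a), and with the feasible point $(1-t)\bar y+ty^0$ under (b). Hence all cluster points of $y_t$ lie in $M(\bar x)$, and $y_t\in\operatorname{int}B$ for small $t$. By convexity, $y_t$ minimizes $\mathcal L_t(\cdot,\lambda_t)$ on $Y$. This proves that $y_t\in M(x(t))$ and that (5.1) holds.

Under (a), let $\lambda_0$ be a cluster point of $\lambda_t$. Passing to the limit gives $v(0)\le\mathcal L_0(y,\lambda_0)$ for all $y$. Taking $y=y_t$ yields $v(0)\le v(t)+O(t)$. $\square$

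For $\bar y\in M(\bar x)$ and an even integer $\sigma\ge2$, put
$$
F(t,y)=\big(t^\sigma\varphi(x(t),\bar y+y),\ g(x(t),\bar y+y)\big),\qquad C=\{1\}\times\{\lambda\in K^*\mid|\lambda|\le1\}. \tag{5.3}
$$
These data satisfy the assumptions of Section 4, and $\Phi=t^\sigma\varphi+\operatorname{dist}(g,-K)$. By Lemma 5.1, for small $t>0$,
$$
t^\sigma v(t)=\min_y\Phi(t,y)=\Phi(t,y_t-\bar y). \tag{5.4}
$$

### 5.1. Classification

**Theorem 5.1.** *Assume (A1)–(A3), and (a) or (b). For every Puiseux polynomial $p$ and every $\alpha\in\mathbb Q$, the following limits exist in $[-\infty,+\infty]$, and*
$$
\lim_{t\downarrow0}\frac{v(t)-p(t)}{t^\alpha}=\inf_{y(\cdot)}\ \lim_{t\downarrow0}\frac{\varphi(x(t),y(t))-p(t)}{t^\alpha}. \tag{5.5}
$$
*The infimum is over all arcs with $y(0)\in M(\bar x)$ and $\operatorname{dist}(g(x(t),y(t)),-K)=o(t^{\alpha+2})$.*

The right-hand side involves $\varphi$ and $g$ only through their Taylor series at the unperturbed solutions.

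*Proof.* The limits on the right exist by Taylor's theorem. Let $J$ be their infimum. By (5.1), the upper limit of the quotient on the left is at most $J$.

Suppose that its lower limit is less than a real number $c$. Take $t_j\downarrow0$ realizing the lower limit, with $y_{t_j}\to\bar y\in M(\bar x)$. Use (5.3), with $\sigma$ so large that $t^\sigma(1+|p(t)|+t^\alpha)=o(t^{\alpha+2})$. Take a positive integer $N>\sigma+\alpha$. By (5.4), for large $j$,
$$
\Phi(t_j,y_{t_j}-\bar y)<t_j^\sigma\big(p(t_j)+ct_j^\alpha\big)-t_j^N.
$$
Theorem 4.2 gives an arc with $y(0)=\bar y$ and
$$
t^\sigma\varphi(x(t),y(t))+\operatorname{dist}(g(x(t),y(t)),-K)<t^\sigma\big(p(t)+ct^\alpha\big)+t^N.
$$
Since $\varphi$ is bounded along this arc near $t=0$, the distance is $o(t^{\alpha+2})$. So the arc is admissible, and $J\le c$. $\square$

**Theorem 5.2.** *Assume (A1)–(A3), and (a) or (b). Then one of the following holds:*

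(i) *$v$ has an asymptotic expansion in a Puiseux series;*

(ii) *$v(t)=p(t)-t^\beta\theta(t)$ with $\theta(t)\to0$;*

(iii) *$v(t)=p(t)+t^\beta\theta(t)$ with $\theta(t)\to+\infty$.*

*In (ii) and (iii), $p$ is a Puiseux polynomial, $\beta$ is rational, and $0<\theta(t)=t^{o(1)}$.*

*Proof.* It suffices to prove the assertion for $\tilde v(t)=t^2v(t)$. Take $t_j\downarrow0$ with $y_{t_j}\to\bar y$, and use (5.3) with $\sigma=2$. Put $r_j=|y_{t_j}-\bar y|+1/|\log t_j|$. Then $r_j\to0$, $r_j=t_j^{o(1)}$, and
$$
v_j:=V(t_j,r_j)=\tilde v(t_j).
$$
Pass to the subsequence given by Proposition 4.1, with its $\beta$ and $q$. By Theorem 5.1, every limit of $(\tilde v-p)/t^\alpha$ can be computed along this subsequence.

*Case 1: $\beta=\infty$.* Here $v_j-W(t_j,t_j^{1/q},1)$ is smaller in absolute value than every power of $t_j$. To obtain (i), it therefore suffices to show that $W(\tau^q,\tau,1)$ has a Puiseux asymptotic expansion in $\tau$.

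Let $\widehat L$ be obtained from $L$ by replacing $F$ with its Taylor series. Let $C_{\mathcal R}$ be the extension of $C$ to $\mathcal R$. By Theorem 2.1, the supremum
$$
T=\sup\big\{\widehat L(\tau^q,z,\lambda)-|\nabla_y\widehat L(\tau^q,z,\lambda)|\ \big|\ z\in\mathcal R^n,\ |z|\le\tau,\ \lambda\in C_{\mathcal R}\big\}
$$
exists in $\mathcal R$. Let $T^k$ be the same supremum for $F^k$. Then $|T-T^k|\le\tau^{k-1}$. By the Tarski–Seidenberg principle, $T^k$ is the Puiseux expansion of $W^k(\tau^q,\tau,1)$. As $k$ is arbitrary, (4.2) shows that $T$ is the required expansion.

*Case 2: $\beta<\infty$.* Take an integer $N>\beta$, and put $w(t,\rho)=W^{qN}(t,t^{1/q},\rho)$. This function is semialgebraic and nonincreasing in $\rho$. It differs from $W(t,t^{1/q},\rho)$ by $O(t^N)$, uniformly in $\rho\le1$. For fixed $\rho\in(0,1]$, $\delta>0$ and $\gamma<\beta<\gamma'$, Proposition 4.1 gives, for large $j$,
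$$
v_j-t_j^\gamma\le w(t_j,\rho)\le v_j+O(t_j^N),\qquad w(t_j,t_j^\delta)\ge v_j+t_j^{\gamma'}. \tag{5.6}
$$
Since $\gamma'$ may be taken arbitrarily close to $\beta$, we also have, for large $j$,
$$
w(t_j,t_j^\delta)-w(t_j,\rho)\ge t_j^{\gamma'}. \tag{5.7}
$$
If $\rho,\delta\le\varepsilon$, the points $(t_j,\rho)$ and $(t_j,t_j^\delta)$ eventually lie in $\Omega_\varepsilon$.

By (5.7) and Lemma 2.1(ii),
$$
w(t,\rho)-w(t,1)\approx ct^b\rho^\kappa,\qquad c\ne0,\quad b,\kappa\in\mathbb Q.
$$
The first part of (5.6), used for a small $\rho$ and for $\rho=1$, gives $b\ge\beta$. Inequality (5.7) with $\rho=1$ gives $b+\kappa\delta\le\beta$ for all small $\delta$. Thus $\beta=b$ is rational.

Let $p$ consist of the terms of exponent at most $\beta$ in the expansion of $w(t,1)$. Then
$$
w(t,\rho)-p(t)\approx ct^\beta\rho^\kappa. \tag{5.8}
$$

We can arrange that $\kappa\ne0$. If $\kappa=0$, add $ct^\beta$ to $p$, so that $(w-p)/t^\beta$ tends to $0$ along the sets $\Omega_\varepsilon$. Apply Lemma 2.1(ii) to the new function $w-p$. By (5.7), it does not vanish on any $\Omega_\varepsilon$, and its exponent of $t$ is at most $\beta$. So (5.8) holds again, with a new $c\neq0$ and with $\kappa>0$.

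Since $w$ is nonincreasing in $\rho$, we now have $c\kappa<0$.

Suppose that $\kappa>0>c$. For small fixed $\rho,\delta$ and large $j$, (5.6) and (5.8) give
$$
2c\rho^\kappa t_j^\beta\le v_j-p(t_j)\le\tfrac c2\,t_j^{\beta+\kappa\delta}.
$$
Hence $(\tilde v-p)/t^\beta\to0$, while $(\tilde v-p)/t^\alpha\to-\infty$ for every rational $\alpha>\beta$. This is (ii).

Suppose that $\kappa<0<c$. In the same way,
$$
\tfrac c2\,\rho^\kappa t_j^\beta\le v_j-p(t_j)\le2c\,t_j^{\beta+\kappa\delta}.
$$
Hence $(\tilde v-p)/t^\beta\to+\infty$, while $(\tilde v-p)/t^\alpha\to0$ for every rational $\alpha<\beta$. This is (iii). $\square$

Under Robinson's condition, the possible outcomes can be listed exactly.

**Theorem 5.3.** *As the problem and the curve vary subject to (A1)–(A3) and (a), the following occur in Theorem 5.2, and no others:*

- *in (i), all Puiseux series with exponents in $\{0\}\cup[1,\infty)$;*
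- *in (ii), all pairs $(p,\beta)$ where $p$ has such exponents and $\beta\ge1$ is rational;*
- *in (iii), all pairs $(p,\beta)$ where $p$ has such exponents and $\beta>1$ is rational.*

*Proof.* By Lemma 5.1, $v(t)=v(0)+O(t)$. This gives the restriction in (i). In (ii) and (iii), the ratio of $|p(t)-v(0)|$ to $t^\beta\theta(t)$ tends to $0$ or to $\infty$. The two terms cannot cancel, so both are $O(t)$. This gives the other restrictions.

For the converse, let $X=\mathbb R$, $\bar x=0$ and $x(t)=t$. For rational $a>1$, consider the closed convex semialgebraic cone
$$
P_a=\{(u,y,z)\mid y,z\ge0,\ |u|^a\le y^{a-1}z\},
$$
and put $a'=a/(a-1)$. Each problem below satisfies (A1)–(A3) and (a). First, for some $c_a>0$,
$$
\min\{z\mid(x,1,z)\in P_a\}=|x|^a,\qquad\min\{z-xu\mid(u,1,z)\in P_{a'}\}=-c_a|x|^a.
$$

Our assumptions are preserved when we add problems in separate decision variables, multiply an objective by a positive smooth function of $x$, or add a smooth function of $x$. Every smooth function is a difference of two positive smooth functions. We can therefore realize
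$$
v(t)=c_0+\sum_{i=0}^{q-1}t^{1+i/q}h_i(t)
$$
with arbitrary smooth $h_i$. This gives every admissible $p$. By Borel's theorem it also gives every admissible series.

It remains to realize (ii) and (iii) with $p=0$. With $\omega$ from Example 3.1 and rational $\beta>1$, we have, for $x\ne0$,
$$
\min\{\omega(y)+z-xu\mid(u,y,z)\in P_{\beta'}\}=\min_{y\ge0}\{\omega(y)-c_\beta|x|^\beta y\}, \tag{5.9}
$$
$$
\min\{\omega(y)+z\mid(x,y,z)\in P_\beta\}=\min_{y>0}\{\omega(y)+|x|^\beta y^{1-\beta}\}. \tag{5.10}
$$
The minimizers $y$ tend to $0$ with $x=t$. So the values, divided by $t^\beta$, tend to $0$ in (5.9) and to $+\infty$ in (5.10). Testing $y=t^\delta$ for small $\delta>0$ shows that these quotients are $-t^{o(1)}$ and $t^{o(1)}$, respectively. Example 3.1 gives (ii) with $\beta=1$ in the same way. $\square$

### 5.2. Finite determinacy

The integer $q$ in Theorem 4.1 does not depend on the direction. This has the following consequence.

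**Theorem 5.4.** *Assume (A1), (A2), (a) and $M(\bar x)=\{\bar y\}$. Fix $\alpha\in\mathbb Q$ and a finite set $E\subset\mathbb Q$. For $d\in X$ and a Puiseux polynomial $p$ with exponents in $E$, put*
$$
D(d,p)=\lim_{t\downarrow0}\frac{\mu(\bar x+td)-p(t)}{t^\alpha}\in[-\infty,+\infty].
$$
*Then $D$ is a semialgebraic function of $d$ and the coefficients of $p$. Moreover, there is an integer $k$ with the following property. If another problem satisfies the same hypotheses, with the same $K$, $\bar x$ and $\bar y$, and its data have the same Taylor polynomials of degree $k$ at $(\bar x,\bar y)$, then it has the same function $D$.*

*Proof.* Use the set $C$ from (5.3) and the map
$$
F((t,x),y)=\big(t^2\varphi(\bar x+x,\bar y+y),\ g(\bar x+x,\bar y+y)\big).
$$
Take a positive integer $N>\alpha+2$. Let $q$ be given by Theorem 4.1 for the exponent set $(E\cup\{\alpha\})+2$, and put $k=qN$. The function
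$$
J(d,p)=\lim_{t\downarrow0}t^{-\alpha}\big(t^{-2}V^k((t,td),t^{1/q})-p(t)\big)
$$
is well defined and semialgebraic.

Consider any problem as in the statement, possibly the original one, and mark its objects by a tilde. We show that $\widetilde D=J$. Since $\widetilde F^k=F^k$, estimate (4.2) shows that $V$, $\widetilde V$ and $V^k$ differ by $O(t^N)$ at $((t,td),t^{1/q})$. The same holds for $W$ and $\widetilde W$. By (5.4) we have $t^2\tilde\mu(\bar x+td)\le\widetilde V$, so $\widetilde D\le J$.

Let $c<J(d,p)$ be real. Then (P) fails for $F$, the direction $(1,d)$ and the polynomial $t^2(p+ct^\alpha)$. Hence (D) holds. The solutions given by Lemma 5.1 for the second problem tend to $\bar y$. Thus (4.1), applied to $\widetilde F$, yields
$$
t^2\tilde\mu(\bar x+td)\ge t^2\big(p(t)+ct^\alpha\big)-O(t^N).
$$
So $\widetilde D(d,p)\ge c$. $\square$

### 5.3. Second-order epi-derivatives

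Let $\mu$ be convex and let $x^*\in\partial\mu(\bar x)$. Recall that $\mu$ is *twice epi-differentiable* at $\bar x$ for $x^*$ if the functions
$$
\Delta_t(d)=\frac{\mu(\bar x+td)-\mu(\bar x)-t\langle x^*,d\rangle}{t^2/2}
$$
epi-converge as $t\downarrow0$. For proper closed convex functions, this is equivalent to proto-differentiability of $\partial\mu$ at $\bar x$ for $x^*$ [14, Theorem 13.40].

**Theorem 5.5.** *Let (2.1) be jointly convex and satisfy (A1)–(A3). Suppose that*
$$
0\in\operatorname{int}\big(g(X\times Y)+K\big). \tag{5.11}
$$
*Then $\mu$ is twice epi-differentiable at $\bar x$ for every $x^*\in\partial\mu(\bar x)$. If $M(\bar x)$ is a singleton, the second epi-derivative is semialgebraic.*

*Proof.* By (A3), $\mu$ is proper, closed and convex [14, Corollary 3.32]. Its Moreau envelope
$$
e(z)=\min\{\varphi(x,y)+\tfrac12|x-z|^2\mid g(x,y)\in-K\}
$$
is the optimal value function of a problem with parameter $z$ and decision variable $(x,y)$. At $\bar z=\bar x+x^*$, the solution set of this problem is $\{\bar x\}\times M(\bar x)$. Robinson's condition for it is (5.11). Expanding the square gives
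$$
\min_d\{\Delta_t(d)+|d-h|^2\}=\frac{e(\bar z+th)-e(\bar z)-t\langle x^*,h\rangle}{t^2/2}.
$$
The left side lies in $[0,|h|^2]$. By Theorem 5.1 it has a limit $H(h)$.

We conclude by the usual correspondence between epi-convergence and Moreau envelopes. Every sequence $\Delta_{t_j}$ with $t_j\downarrow0$ has an epi-convergent subsequence [14, Theorem 7.6]. Its limit $f$ is closed, convex and nonnegative, with $f(0)=0$. Epi-convergence of proper closed convex functions to a proper limit implies pointwise convergence of their envelopes [14, Theorem 7.37]. So $H(h)=\min_d\{f(d)+|d-h|^2\}$, and conjugation gives
$$
f(d)=\sup_h\{H(h)-|d-h|^2\}.
$$
Thus $f$ does not depend on the subsequence, and $\Delta_t$ epi-converges. If $M(\bar x)$ is a singleton, $H$ is semialgebraic by Theorem 5.4, and hence so is $f$. $\square$

## 6. Comparisons with some known results

### 6.1. Comparisons with earlier sensitivity theorems

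For $K=\mathbb R^m_+$, condition (5.11) is the regularity condition of Theorem 3.1. Thus, for $C^\infty$ data in finite dimensions and a nonempty bounded solution set, the subdifferential mapping computed in [1] is itself proto-differentiable. The results of [1] hold for nonsmooth data in locally convex spaces, so they are not contained in ours.

The exact first-order formulas of [12] assume an upper Lipschitzian selection of the solution map. In (5.5), arcs of approximate solutions play that role, and their existence is part of the conclusion.

The second-order theory of [4,5] gives explicit formulas and estimates for the solutions under growth conditions. Our theorems concern only the value, but they cover every order and need no growth condition. The Puiseux expansions of [2,7] rely on algebraic or analytic data. Theorems 5.2 and 5.3 show what remains of such expansions of the value for $C^\infty$ convex data.

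Kiselman [9] proved that the plane shadow of a sufficiently smooth convex body in $\mathbb R^3$ has a twice differentiable boundary. This is an early second-order result with no growth hypothesis, and it is the closest in spirit to ours. Sedykh [15] showed that twice differentiability can fail in higher dimensions, even for $C^\infty$ bodies. By Theorem 5.5, twice epi-differentiability holds in every finite dimension. For constraint systems that involve no minimization over a second variable, that property is studied in [11].

The comparison of a convex function with its Taylor polynomial on a segment, used in Lemma 4.1, is familiar from the theory of convex functions of finite type [6]. No finite type condition is imposed here.

### 6.2. The role of the assumptions

For an integer $k\ge2$ and a small $\varepsilon>0$, let
$$
\psi_k(y)=|y|^k(1+\varepsilon\sin\log|y|),\qquad\psi_k(0)=0.
$$
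This function is convex and of class $C^{k-1}$. In the examples below, $\bar x=0$.

*Example 6.1 (convexity is needed).* Put $a(y)=y^2e^{-1/y^2}$, and minimize the $C^\infty$ function $\psi_2(a(y))-xa(y)$ without constraints. Then $M(0)=\{0\}$, and $\mu(t)=-\psi_2^*(t)$ for $t>0$, where $\psi_2^*$ is the conjugate of $\psi_2$. The quotient $\mu(t)/t^2$ is periodic in $\log t$. It is not constant, because $\psi_2$ is not quadratic. So it has no limit.

*Example 6.2 (no finite smoothness suffices, even at second order).* Let $k\ge3$. In (5.10), replace $\omega$ by $\psi_k$ and take $\beta=(2k-2)/(k-2)$. The problem is jointly convex, has $C^{k-1}$ data, and satisfies (A3) and (a). Rescaling $y$ by $e^{2\pi}$ gives $\mu(e^{k\pi}t)=e^{2k\pi}\mu(t)$. So $\mu(t)/t^2$ is periodic in $\log t$. Also,
$$
\mu(t)=\min_{u>0}\{t^\beta u+\chi(u)\},\qquad\chi(u)=\psi_k\big(u^{-1/(\beta-1)}\big).
$$
For small $\varepsilon$, the function $\chi$ is convex and decreasing, so $\chi(u)=\sup_{t>0}\{\mu(t)-t^\beta u\}$. If $\mu(t)/t^2$ were constant, $\chi$ would be a multiple of a power of $u$, which is false. Hence the limit in Theorem 5.1 does not exist. The functions $\Delta_t$ for $x^*=0$ are convex and locally uniformly bounded, so they do not epi-converge either.

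*Example 6.3 (finite dimension is needed).* On $\mathbb R\times\ell^2$, consider the continuous polynomial
$$
\varphi(x,y)=\sum_{i\ge1}\big[(100^{-2i}+x^2)y_i^2-2x^2\,10^{-i}y_i\big].
$$
It is convex in $y$. Its unique minimizer tends in norm to the unique unperturbed solution $0$ as $x\to0$. Direct minimization gives
$$
-\frac{\mu(t)}{t^3}=\sum_{i\ge1}\frac1{100^it+(100^it)^{-1}}.
$$
For $j\ge1$, this is at least $1/2$ at $t=100^{-j}$ and less than $1/4$ at $t=100^{-j}/10$. So the limit in Theorem 5.1 does not exist.
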